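# WHAT THE SPACING ESTIMATE OF THE RÉNYI INDEX SELECTS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Summary**

The Rényi projection index of order $1+\beta$ is estimated from gaps of order $2r$ and maximized over all directions in $R^p$. The sample of size $n$ comes from a normal mixture with a common covariance matrix and a fixed cluster configuration, with $p/2r\to\theta\in(0,1)$ and $n^\alpha\le r\le n^{1-\alpha}$. The asymptotic value of the maximum is found, including its constant. For $\theta>1/(1+\beta)$ the maximum diverges, yet the component of the maximizer in the discriminant subspace asymptotically maximizes an explicit function which does not depend on $\beta$. Below a critical separation of the clusters, the selected direction is asymptotically orthogonal to this subspace. At the critical separation the limiting cosine jumps, and its square tends to $1-\theta$ as the separation grows. The truncated gaps at the ends of the sample may be included if $\theta<1/2$ and are left out otherwise.

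**Keywords:** projection pursuit, Rényi entropy, high-order gaps, discriminant subspace, narrowest slab, second moment method.

## 1. Introduction

Yenyukov (1988) proposed to look for clusters by maximizing the projection index (PI) $s^\beta\int f^{1+\beta}$, $\beta>0$. Here $f$ and $s^2$ are the density and variance of a projection $z=U'X$. He estimated the PI from the order statistics $z_{(1)}\le\dots\le z_{(n)}$ of the projected sample. Apart from normalization and $2r$ truncated end terms, which we restore in Section 7, his estimate is

$$
\hat Q(U)=\hat s^{\beta}(U)\hat E(U),\qquad
\hat E(U)=\frac1n\sum_{i=1}^{n-2r}\Big(\frac{2r}{nD_i}\Big)^{\beta},\qquad D_i=z_{(i+2r)}-z_{(i)}. \tag{1}
$$

We take $\hat s$ to be the sample standard deviation. Yenyukov used $r$ of order $\sqrt n$ and reported little sensitivity to this choice. He considered growing dimension only for indices based on moments.

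We ask what the maximizer of (1) estimates when $p$ is comparable with $r$. In this range a direction can press about $2r$ observations into a very thin slab, and this slab may outweigh all the other terms of (1). One might expect such a direction to be pure noise, but this is not always so.

Consider a normal mixture with unit within-component covariance matrix and between-component matrix $\mathbf B$. Let $u$ be the component of the unit vector $U$ in the discriminant subspace, and $f_u$ the density of $U'X$. Under the conditions of Section 2, with $p/2r\to\theta\in(1/(1+\beta),1)$, we prove that the global maximizer of (1) asymptotically maximizes

$$
\Psi(u)=2\pi\,(1+u'\mathbf Bu)^{1-\theta}\,(1-|u|^2)^{\theta}\,\max_z f_u^2(z). \tag{2}
$$

Thus the order of the entropy is forgotten. The procedure responds to the height of the highest mode, with a penalty for approaching the discriminant subspace.

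For a fixed direction, estimates based on gaps are classical (Vasicek (1976), Cressie (1978), van Es (1992)). Learned-Miller and Fisher (2003) observed false optima when such an estimate is optimized over rotations. For normal data, all projections have nearly normal empirical distribution functions if $p/n\to0$ (Diaconis, Freedman (1984), Bickel, Kur, Nadler (2018)). For $p$ proportional to $n$, Montanari and Zhou (2022) bound the set of attainable projections, and Huang, Sellke and Sun (2026) determine those attainable by Lipschitz algorithms. These results do not detect the present effect, which is produced by a vanishing fraction of the sample.

For mixtures, Radojičić, Nordhausen and Virta (2021) give limit laws for moment indices in fixed dimension. Grozavescu and Girolami (2026) exhibit spurious optima of the kurtosis and give sufficient sample sizes for recovery. An extremal problem related to our narrowest slab, for square submatrices of a Gaussian matrix, is solved by Shmalo (2026). We know of no earlier determination of the limit of the maximizer of a gap index in the range where the index overfits.

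Section 2 gives the model, and Section 3 deals with the gaps of ordinary length. In Section 4 thin slabs are counted by means of linear programming. Sections 5 and 6 give matching bounds for their width. The maximal value of the PI is obtained in Section 7 and the selected direction in Section 8.

## 2. Probability model and notation

The observations $X_1,\dots,X_n$ are independent with law $\sum_{l=1}^k a_lN_p(M_l,\mathbf W)$. Since (1) is affine invariant, we take $\mathbf W=\mathbf I_p$, $\sum a_lM_l=0$ and $|U|=1$. Angles are therefore measured in the metric $\mathbf W$.

We identify the discriminant subspace $\Omega=\mathrm{span}(M_1,\dots,M_k)$ with the first $q\ge1$ coordinates. The weights $a_l>0$ and the means $M_l\in R^q$ are fixed, and $\mathbf B=\sum a_lM_lM_l'$. If $u$ consists of the first $q$ coordinates of $U$, then $|u|$ is the cosine of the angle between $U$ and $\Omega$, and

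$$
f_u(z)=\frac1{\sqrt{2\pi}}\sum_l a_le^{-(z-u'M_l)^2/2},\qquad s^2(u)=1+u'\mathbf Bu .
$$

Put $m=2r+1$. The $m$ observations spanned by the gap $D_i$ form the $i$-th *window*. Throughout, $n\to\infty$ and

$$
p/m\to\theta\in(0,1),\qquad n^\alpha\le r\le n^{1-\alpha}\quad\text{for some }\alpha>0. \tag{3}
$$

Put $L=\log(n/m)$, which is of order $\log n$, and $\gamma=\theta/(1-\theta)^2$. Define

$$
h(u)=\sqrt{2\pi}\max_z f_u(z),\qquad K(u)=\big[(1-|u|^2)^{\theta/2}h(u)\big]^{1/(1-\theta)}, \tag{4}
$$

$$
\delta_m=\sqrt{2\pi}\,\frac{m-p}{en}\Big(\frac p{en}\Big)^{p/(m-p)},\qquad
\Lambda_n=\frac{m}{e\beta\gamma\, nL}\Big(\frac m{n\delta_m}\Big)^{\beta}. \tag{5}
$$

Note that $\max_l a_l\le h\le1$ and $0\le K\le1$. For $d=p-O(1)$, Stirling's formula gives

$$
\binom nm\binom md\Big(\frac{\delta_m}{\sqrt{2\pi}}\Big)^{m-d}=e^{o(m)},\qquad
\frac{n\delta_m}m=e^{-(\theta/(1-\theta)+o(1))L}. \tag{6}
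$$

In particular, $\binom nm\delta_m^{m-d}$ and $(n/m)^m\delta_m^{m-d}$ are $e^{O(m)}$. Directly from (5),

$$
\delta_{m+j}/\delta_m\to e^{\gamma x}\quad\text{if }jL/m\to x. \tag{7}
$$

We write "w.h.p." for "with probability tending to one". The positive constants $c,C$ may change from line to line. Let $X_I$ be the matrix with rows $X_i'$, $i\in I$.

The norm of a standard normal $m\times p$ matrix exceeds $\sqrt m+\sqrt p+t$ with probability at most $e^{-t^2/2}$ (Davidson, Szarek (2001)). A union bound therefore shows that w.h.p.

$$
\|X_I\|\le L\sqrt m\quad\text{for all }|I|\le m. \tag{8}
$$

In particular, all $|X_i|\le n/2$. For sub-Gaussian vectors with $p/n\to0$, the sample covariance matrix is consistent in operator norm (Vershynin (2018), Section 4.7). Hence

$$
\sup_U|\hat s(U)/s(u)-1|\to0\quad\text{in probability}. \tag{9}
$$

We often use two elementary facts. The unit sphere of $R^p$ has an $\varepsilon$-net of at most $(3/\varepsilon)^p$ points. A ball of radius $t\sqrt j$ in $R^j$ has volume at most $(Ct)^j$.

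## 3. Windows of ordinary length

Let $F_u$ be the distribution function of $f_u$, and let $\psi_u=f_u\circ F_u^{-1}$, with $\psi_u(0)=\psi_u(1)=0$. The function $\psi_u(t)$ is uniformly continuous for $|u|\le1$, $0\le t\le1$, and $\int_0^1\psi_u^\beta=\int f_u^{1+\beta}$.

**Lemma 1.** *There is a sequence $\varepsilon_n\to0$ such that w.h.p., for every $U$, all but at most $mL^2$ windows satisfy*
$$|2r/(nD_i)-\psi_u(i/n)|\le\varepsilon_n .$$

We call these windows *ordinary*. By a Riemann sum, they contribute $\int f_u^{1+\beta}+o(1)$ to $\hat E(U)$, uniformly in $U$.

*Proof.* For fixed $U$, the values $t_i=F_u(z_{(i)})$ are uniform order statistics. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i|t_i-i/n|\le(m/n)^{1/4}$ except with probability at most $Ce^{-2\sqrt{nm}}$.

Call $i$ bad if $n(t_{i+2r}-t_i)/2r$ differs from 1 by more than $L^{-1/4}$. Suppose more than $mL^2$ indices are bad. Then $l=\lceil L^2/2\rceil$ of them are congruent modulo $m$ and deviate in the same direction. Their windows are disjoint.

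For any specified $l$ disjoint windows, the sum of the differences $t_{i+2r}-t_i$ is distributed as $t_{2rl}$. By Chernoff's bound, the probability of more than $mL^2$ bad indices is at most $2n^le^{-cmL^{3/2}}$.

Both bounds can be summed over an $n^{-3}$-net of the sphere, which has $e^{O(mL)}$ points. The mean value theorem gives $t_{i+2r}-t_i=\psi_u(t)D_i$ for some $t\in[t_i,t_{i+2r}]$. This proves the assertion on the net, and shows that $D_i\ge cm/n$ when $i$ is not bad. By (8), passing from the net to an arbitrary $U$ changes each $D_i$ by at most $n^{-2}$. ∎

## 4. Counting the thin slabs

Put $\Delta=L^{4/\beta}\delta_m$. Let $R_I(V)$ be the range of the numbers $V'X_i$, $i\in I$. It is a seminorm in $V$. We first show that a set of $m$ observations cannot be thin in two orthogonal directions.

**Lemma 2.** *There is a constant $C_0$ such that w.h.p. the following holds. If $|I|=m$, the unit vectors $U,V$ are orthogonal and $R_I(U)\le\Delta$, then $R_I(V)\ge L^{-C_0}$.*

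*Proof.* Suppose that (8) holds and the assertion fails. Put $w_1=\Delta$ and $w_2=L^{-C_0}$. Replace $U,V$ by points $U_1,U_2$ of nets with meshes $w_1/L,w_2/L$. Then
$$|X_IU_j-z_j\mathbf 1|\le3w_j\sqrt m,\qquad j=1,2,$$
for some $z_j\in w_j\mathbb Z\cap[-n,n]$.

The vectors $U_1,U_2$ are nearly orthogonal, so $(U_1'X,U_2'X)$ has density at most 1. Each specified event of this form has probability at most $(Cw_1w_2)^m$. By (6), the total probability is at most
$$
n^C\binom nm\Big(\frac{9L^2}{w_1w_2}\Big)^p(Cw_1w_2)^m\le C^mL^{2p+(4/\beta-C_0)(m-p)} .
$$
This tends to zero if $C_0$ is large. ∎

Nets lose an exponential factor, which would alter the constants in the width of the slab. We avoid this loss by attaching a single vertex to each slab. The device is familiar from counting the bases of a geometric optimization problem (Clarkson, Shor (1989)) and from the dissection of a zonotope into parallelepipeds (Shephard (1974)).

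Put $d=p-q-1$ and write $U=(u,b,v)\in R^q\times R\times R^d$. Fix $u,b,z$ and $\delta>0$, with $|u|^2+b^2\ge(2L)^{-2}$, and let $v$ vary freely. Then
$$U'X_i-z=y_i+G_iv,$$
where the rows $G_i$ are standard normal in $R^d$ and independent of the $y_i$.

The density $g$ of $y_i$ satisfies $g\le L$ and $|g'|\le L^2$. Put $g_\pm=\max(g\pm L^2\delta,0)$. Observe that $Eg(-G_iv)$ is the density of $U'X$ at $z$. Define
$$P_I=\{v:\ |y_i+G_iv|\le\delta/2\ \text{ for all }i\in I\}.$$

For $|J|=d$, let $\sigma_J$ be the vector of signs of $\lambda=(G_J')^{-1}e_1$, where $e_1$ is the first coordinate vector. Define $v_J$ by $y_J+G_Jv_J=\delta\sigma_J/2$. For $I\supset J$ with $|I|=m$, let $A_{IJ}$ be the event that $|y_i+G_iv_J|<\delta/2$ for all $i\in I\setminus J$.

**Lemma 3.** *Almost surely, $P_I$ is nonempty if and only if $A_{IJ}$ holds for some $J$, and this $J$ is unique. For a Borel set $T\subset R^d$ and a function $\chi=\chi(G_I)\ge0$, the expectation $E[\chi\,1\{A_{IJ},\,v_J\in T\}]$ lies between the two numbers*

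$$
\delta^{m-d}\int_TE\Big[\chi\,|\det G_J|\prod_{i\in I}g_\pm(-G_iv)\Big]dv. \tag{10}
$$

*Proof.* Almost surely all $G_J$ are invertible, no coordinate of $\lambda$ vanishes, and exactly $d$ constraints are active at each vertex of $P_I$. Since $e_1'v=\lambda'G_Jv$, the point $v_J$ is the unique maximizer of $e_1'v$ on $P_J$.

If $A_{IJ}$ holds, then $v_J$ is also the unique maximizer on $P_I$, and $J$ is its set of active constraints. Hence $J$ is unique. Conversely, a maximizing vertex of a nonempty $P_I$ remains maximizing when the inactive constraints are removed, so it is some $v_J$.

Now fix $G_I$, which fixes $\sigma_J$. Change variables from $y_I$ to $v=v_J$ and the residuals $y_i+G_iv$, $i\in I\setminus J$. The Jacobian is $|\det G_J|$. On $A_{IJ}$ these residuals range over a cube of volume $\delta^{m-d}$, and $g_-(-G_iv)\le g(y_i)\le g_+(-G_iv)$ for all $i\in I$. ∎

## 5. How thin a slab can be

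Call a window *short* if $D_i\le\Delta$. Let $N(U)$ be the number of short windows, and let $D(U)=\min_iD_i$.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. W.h.p. every $U$ with $N(U)\ge1$ satisfies*

$$
\delta_m/D(U)\le(K(u)+\varepsilon)\,e^{-(1-\varepsilon)\gamma Lj/m},\qquad j=N(U)-1. \tag{11}
$$

*Proof.* It suffices to prove (11) with $j=\min(N(U)-1,\lfloor m/\sqrt L\rfloor)$. Indeed, for $j=\lfloor m/\sqrt L\rfloor$ it gives $D(U)>\Delta$, a contradiction. We show that the following event has probability at most $e^{-cm}$: (8) and the conclusion of Lemma 2 hold, and some $U$ violates (11).

*Reduction to a vertex.* This event and the law of the sample are invariant under rotations of the last $p-q$ coordinates. A uniform rotation gives a specified $U$ a coordinate $b\ge\sqrt{1-|u|^2}/L$ with probability $e^{-o(m)}$. At the cost of a factor $e^{o(m)}$, we may therefore require the violating vector to satisfy $|u|^2+b^2\ge L^{-2}$.

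Let $I$ be its shortest window and $z$ the midpoint of this window. Any unit vector of the form $V=(0,0,v_0)$ has a component orthogonal to $U$ of length at least $1/L$. By Lemma 2,

$$
R_I(V)\ge L^{-C_0-1}-\Delta\ge L^{-C_0-1}/2. \tag{12}
$$

Round $u,b,z$ towards zero to a grid of mesh $\delta_m/n^2$, keeping the same letters. This changes each $y_i$ by $O(\delta_m/n)$. There are only $n^{O(1)}$ choices of $(u,b,z,j)$, so we fix one. Since (11) fails, $v\in P_I$ for the deterministic width
$$
\delta=(1+o(1))\min\Big\{\Delta,\ \frac{\delta_m\,e^{(1-\varepsilon)\gamma Lj/m}}{K(u)+\varepsilon}\Big\}.
$$

By (12), $P_I$ has diameter at most $L^C\delta_m$. So some $A_{IJ}$ holds with $|v_J-v|\le L^C\delta_m$. In particular, $v_J$ lies in a deterministic shell $T$ of vectors of length $\rho+o(1)$, where $\rho^2=1-|u|^2-b^2$.

*Expected number of vertices.* On $T$ we have $Eg_+(-G_iv)\le(h(u)+o(1))/\sqrt{2\pi}$. Put $\zeta=G_Iv/|v|$, and write $G_J$ in an orthonormal basis beginning with $v/|v|$. Then $|\det G_J|$ is at most $\sum_{i\in J}|\zeta_i|$ times the volume spanned by the other $d-1$ columns. This volume is independent of $\zeta$ and has mean square $d!$.

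Since $g_+\le2L$, the expectation in (10) with $\chi=1$ is at most $e^{o(m)}\sqrt{d!}\,(h(u)/\sqrt{2\pi})^m$. The volume of the unit ball of $R^d$, multiplied by $\sqrt{d!}$, is $(2\pi)^{d/2}e^{o(m)}$. Consequently
$$
P(A_{IJ},\,v_J\in T)\le e^{o(m)}\big(\delta/\sqrt{2\pi}\big)^{m-d}(\rho+o(1))^d\,h(u)^m .
$$

By (4) and (6), uniformly in the fixed parameters,

$$
\sum_{I,J}P(A_{IJ},\,v_J\in T)\le e^{o(m)}\Big[\frac\delta{\delta_m}(K(u)+o(1))\Big]^{m-d}
\le\exp\Big\{-cm+(1-\varepsilon+o(1))\frac{\theta Lj}{1-\theta}\Big\}. \tag{13}
$$

This settles the case $j\le m/L^2$.

*The additional observations.* Let $j>m/L^2$. The first and the last short windows together contain a set $I^*$ of $j$ observations outside $I$. Put $\tilde U=(u,b,v_J)$. By (8) and $\sqrt m\le L\sqrt j$, the vector $X_{I^*}\tilde U$ is within $L^C\delta_m\sqrt j$ of a vector whose coordinates take at most two grid values.

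Given the observations in $I$, the vector $\tilde U$ is fixed and has length $1+o(1)$. The coordinates of $X_{I^*}\tilde U$ are then independent, with densities at most 1. Sum over $I^*$, the two values and their assignments to the coordinates. This multiplies (13) by at most
$$
n^C\binom nj2^j(L^C\delta_m)^j\le n^C\Big(L^C\frac{n\delta_m}m\Big)^j
=\exp\Big\{-(1+o(1))\frac{\theta Lj}{1-\theta}\Big\}.
$$
The product is at most $e^{-cm}$. ∎

## 6. Existence of thin slabs

We now show that the width $\delta_m/K(u)$ is attained. As in Frieze (1990), a weak second moment bound is strengthened by a concentration inequality. Nothing in this section requires $m$ to be odd.

**Lemma 5.** *Fix $u$ with $0<|u|<1$ and $\varepsilon>0$. Put $\delta=(1+\varepsilon)\delta_m/K(u)$. W.h.p. there is a vector $(u,0,v)$ of length $1+O(1/m)$ for which some interval of length $\delta$ contains at least $m-m/L^2$ projected observations.*

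*Proof.* Use the notation of Section 4 with $b=0$ and with $z$ a point where $f_u$ is maximal. Put
$$f=f_u(z),\qquad \rho^2=1-|u|^2,\qquad T=\{v:\ \rho(1-1/d)<|v|<\rho\},\qquad \omega=1+m^2/n.$$
The shell $T$ has at least half the volume of the ball of radius $\rho$. Since $L^2\delta=o(m/n)$, we have on $T$

$$
Eg_\pm(-G_iv)=f\,e^{O(\omega/m)}. \tag{14}
$$

Call $(I,J)$ *regular* if $\|G_I\|<L\sqrt m$ and $|\det G_J|>\nu$, where $\nu=\sqrt{d!}\,e^{-\sqrt m}$. Define
$$
Z=\sum_{I,J}\frac{1\{(I,J)\text{ regular},\ A_{IJ},\ v_J\in T\}}{|\det G_J|},\qquad
\mu=\binom nm\binom md\delta^{m-d}f^m\,\mathrm{vol}\,T .
$$
By (4) and (6), $\nu\mu=(1+\varepsilon)^{m-d}e^{o(m)}\ge e^{cm}$.

*First moment.* Fix $v\in T$, and tilt the law of $G_I$ by the normalized weight $\prod_i g_-(-G_iv)$. The coordinates of $\zeta=G_Iv/|v|$ become independent, with densities at most a constant times the standard normal density. The other $d-1$ columns, in the basis used above, remain standard normal and independent of $\zeta$. Hence w.h.p. $\|G_I\|\le C\sqrt m$ and $|\zeta_J|\ge1$.

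The quantity $|\det G_J|$ is the product of two factors. One is the absolute value of the component of $\zeta_J$ along an independent uniform direction, which exceeds $1/d$ w.h.p. The other is a product of independent chi variables with $2,\dots,d$ degrees of freedom. Its logarithm has mean $\frac12\log d!+O(\log d)$ and variance $O(\log d)$.

Thus $(I,J)$ is regular w.h.p. under the tilted law, uniformly in $v$. Lemma 3 and (14) give

$$
EZ\ge e^{-C\omega}\mu,\qquad \nu\,EZ\ge e^{cm}. \tag{15}
$$

We split $EZ^2$ according to the distance between the vertices of two terms $(I,J)$ and $(I_1,J_1)$.

*Near pairs: $|v_J-v_{J_1}|\le L\delta$.* Regularity implies $|y_{I_1}+G_{I_1}v_J|\le2L^2\delta\sqrt m$. Condition on the observations in $I$ and use only the $i$ rows in $I_1\setminus I$. The expected number of sets $I_1$ with this property is at most
$$
1+\sum_{i=1}^m\binom mi\binom ni\Big(CL^2\delta\sqrt{m/i}\Big)^i
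\le1+\sum_{i=1}^m\big(x(m/i)^{5/2}\big)^i\le1+me^{x^{2/5}m}.
$$
Here $x=CL^2n\delta/m\to0$.

By Lemma 3, each $I_1$ carries at most one nonzero term, and its weight is at most $1/\nu$. The near pairs therefore contribute at most $e^{o(m)}EZ/\nu$. By (15), this is $o((EZ)^2)$.

*Far pairs: $|v_J-v_{J_1}|>L\delta$.* Drop the regularity conditions. Let $\kappa_\eta$ be the uniform density on $(-\eta,\eta)$, where $\eta<\delta/2$, and put
$$
H_{IJ}(v)=\prod_{i\in J}\kappa_\eta\big(y_i+G_iv-\delta\sigma_{J,i}/2\big)\prod_{i\in I\setminus J}1\{|y_i+G_iv|<\delta/2\}.
$$
The first product has integral $1/|\det G_J|$ in $v$, and its support shrinks to $v_J$ as $\eta\to0$. All the remaining conditions on the vertices are open. By Fatou's lemma, it suffices to bound, uniformly in $\eta$,
$$
\sum_{I,J,I_1,J_1}\ \iint_{v,v_1\in T,\ |v-v_1|>L\delta}E\big[H_{IJ}(v)H_{I_1J_1}(v_1)\big]\,dv\,dv_1 .
$$

In the rows of $I\cap I_1$, replace each kernel by its sum over the two possible signs. In the other rows, integrate over $y_i$ with the whole matrix $G$ fixed. A row of $I\setminus I_1$ gives at most $g_+(-G_iv)$ if $i\in J$, and at most $\delta g_+(-G_iv)$ otherwise. The rows of $I_1\setminus I$ are treated likewise. The signs have now disappeared, and the expectation factorizes over the rows.

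Put $t=|v-v_1|$. The vectors $(u,0,v)$ and $(u,0,v_1)$ span a parallelogram of area at least $|u|t$. So the two residuals in a common row have joint density at most $1/(2\pi|u|t)$. Together with (14), this gives
$$
E\big[H_{IJ}(v)H_{I_1J_1}(v_1)\big]\le e^{C\omega}\,\delta^{2(m-d)}f^{2m}\,(C/t)^{|I\cap I_1|}.
$$

A uniformly chosen $I_1$ contains $i$ specified indices with probability at most $(m/n)^i$. Hence the average of $(C/t)^{|I\cap I_1|}$ is at most $(1+Cm/(nt))^m$. The far pairs thus contribute at most

$$
e^{C\omega}\mu^2\,E\Big[\Big(1+\frac{Cm}{nt}\Big)^m1\{t>L\delta\}\Big], \tag{16}
$$

where $v,v_1$ are now independent and uniform on $T$. We have $P(t\le x)\le(Cx)^d$. Split the expectation in (16) into three ranges.

- The range $t\ge1/L$ contributes at most $e^{CL\omega}$.
- The range $m/n\le t<1/L$ contributes at most $C^mL^{-d}=o(1)$.
- The remaining range is covered by $O(L)$ intervals $[x,2x]$ with $L\delta\le x\le m/n$. By (6), each contributes at most $C^m(m/n)^mx^{d-m}\le C^mL^{d-m}$, so their total is $o(1)$.

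It follows that $EZ^2\le e^{CL\omega}(EZ)^2$, and so $P(Z>0)\ge e^{-CL\omega}$.

*Concentration.* Let $N^*$ be the maximum over $v\in T$ of the number of indices with $|y_i+G_iv|\le\delta/2$. Then $Z>0$ implies $N^*\ge m$.

Talagrand's (1995) inequality for product measures states that $P(\mathcal A)\,P(d_{\mathcal A}\ge x)\le e^{-x^2/4}$, where
$$d_{\mathcal A}(X)=\sup_{|w|=1}\ \inf_{\tilde X\in\mathcal A}\ \sum_{i:\,X_i\ne\tilde X_i}|w_i| .$$
Take $\mathcal A=\{N^*\le m-m/L^2\}$. If $N^*\ge m$, choose $m$ observations which certify this. Every sample in $\mathcal A$ differs from the given one in at least $m/L^2$ of them, so $d_{\mathcal A}\ge\sqrt m/L^2$. Therefore, by (3),
$$P(\mathcal A)\le\exp\{CL\omega-m/(4L^4)\}\to0. \qquad ∎$$

## 7. The maximal value of the PI

**Theorem 1.** *Assume the model of Section 2 and (3). For every nonempty relatively open subset $O$ of the closed unit ball of $R^q$,*

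$$
\sup_{U:\,u\in O}\hat Q(U)=(1+o_P(1))\ \sup_{u\in O}\ s^\beta(u)\Big[\int f_u^{1+\beta}+\Lambda_nK^\beta(u)\Big]. \tag{17}
$$

*Proof.* The supremum on the right is of exact order $1+\Lambda_n$. By (9), we may replace $\hat s(U)$ by $s(u)$.

For the upper bound, divide the windows into three classes. The ordinary windows contribute $\int f_u^{1+\beta}+o(1)$ to $\hat E(U)$. The windows which are neither ordinary nor short contribute at most
$$\frac{mL^2}n\Big(\frac m{n\Delta}\Big)^\beta=O(\Lambda_n/L).$$
By Lemma 4, the $N$ short windows contribute at most
$$
\frac Nn\Big(\frac m{n\delta_m}\Big)^\beta(K(u)+\varepsilon)^\beta e^{-(1-\varepsilon)\beta\gamma L(N-1)/m}
\le\frac{1+o(1)}{1-\varepsilon}\,\Lambda_n(K(u)+\varepsilon)^\beta .
$$
Here we used $Ne^{-xN}\le1/(ex)$. These bounds hold w.h.p. for all $U$ simultaneously, and $\varepsilon$ is arbitrary.

For the lower bound, fix $u\in O$ with $0<|u|<1$. Apply Lemma 5 with
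$$m+\lceil m/(\beta\gamma L)\rceil+\lceil2m/L^2\rceil$$
in place of $m$, and normalize the resulting vector. Its first $q$ coordinates tend to $u$, so they lie in $O$ for large $n$.

By (7), this projection has at least $m/(\beta\gamma L)$ windows of length at most $(1+\varepsilon+o(1))e^{1/\beta}\delta_m/K(u)$. Their contribution is at least $(1+\varepsilon+o(1))^{-\beta}\Lambda_nK^\beta(u)$. They are not ordinary, because $n\delta_m/m\to0$, so the contribution of the ordinary windows is added to theirs.

Finally, the functions maximized on the right of (17), divided by $1+\Lambda_n$, are equicontinuous. Finitely many such points $u$ therefore approximate the supremum to any given relative accuracy, for all $n$. ∎

*Remark.* Since $\max K=K(0)=1$, Lemmas 4 and 5 and (7) also show that the narrowest slab containing $m$ of the observations has width $(1+o_P(1))\delta_m$.

Yenyukov's estimate contains, besides the terms of (1), the $r$ truncated gaps $z_{(i+r)}-z_{(1)}$, $1\le i\le r$, and their analogues at the upper end. If $r<p<n$, its supremum is almost surely infinite. Indeed, a facet of the convex hull of the sample gives a direction with $z_{(1)}=\dots=z_{(p)}$. For $\theta<1/2$ these terms are harmless.

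**Lemma 6.** *If $\theta<1/2$, then w.h.p. the truncated gaps add at most $2r/n$ to $\hat E(U)$ for every $U$. Hence Theorem 1 and its consequences remain valid when they are included.*

*Proof.* Put $w=m/n$. Since $U$ may be replaced by $-U$, it suffices to show that w.h.p. $z_{(r+1)}-z_{(1)}>w$ for all $U$.

Suppose this fails, and replace $U$ by a point $U_0$ of a $(w/L^2)$-net. By (8), at most $m/L^2$ projections move by more than $w$. Thus, for some $z\in w\mathbb Z\cap[-n,n]$, two events occur for the projections on $U_0$:

- at most $m/L^2$ of them lie below $z$;
- at least $r-m/L^2$ of them lie in $[z,z+4w]$.

There are at most $w^{-p(1+o(1))}$ pairs $(U_0,z)$. If $F_{u_0}(z)\ge L^2w$, the first event has probability at most $e^{-cmL^2}$.

Otherwise $z\le-(1-o(1))\sqrt{2L}$, so $f_{u_0}\le w^{1-o(1)}$ on $[z,z+4w]$. The second event then has probability at most
$$\big(Cnw^{2-o(1)}/r\big)^{r-m/L^2}=w^{r(1-o(1))}.$$
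Since $p/r\to2\theta<1$, the union bound tends to zero. ∎

## 8. The direction selected by the PI

Since $p<m$, almost surely no $m$ observations lie in a hyperplane, and $\hat Q$ is continuous on the sphere. Let $\hat U$ be any global maximizer, and $\hat u$ its component in $\Omega$.

**Theorem 2.** *Assume the model of Section 2 and (3). The distance from $\hat u$ to the following subset of the unit ball tends to zero in probability:*

*(a) the set of maximizers of the theoretical index $s^\beta(u)\int f_u^{1+\beta}$, if $\theta<1/(1+\beta)$;*

*(b) the set of maximizers of the function $\Psi$ in (2), if $\theta>1/(1+\beta)$.*

*In case (b), w.h.p. the angle between $\hat U$ and $\Omega$ is bounded away from zero.*

*Proof.* By (5) and (6), $\Lambda_n=(n/m)^{\beta\theta/(1-\theta)-1+o(1)}$. This tends to zero in case (a) and to infinity in case (b). Moreover, $\Psi=(sK)^{2(1-\theta)}$.

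Apply Theorem 1 twice: to the whole ball, and to the set of points at distance greater than $\varepsilon$ from the set of maximizers. The second limiting supremum is strictly smaller, which proves (a) and (b). The last assertion follows because $\Psi(0)=1$ and $\Psi$ vanishes on the unit sphere. ∎

We next describe the maximizers in case (b) as the clusters move apart.

**Theorem 3.** *Fix $\theta\in(0,1)$ and replace the means by $\tau M_1,\dots,\tau M_k$. There are constants $\tau_c\in(0,\infty)$ and $c>0$, independent of $\tau$, such that:*

*(i) for $\tau<\tau_c$, the only maximizer of $\Psi$ is $u=0$;*

*(ii) for $\tau>\tau_c$, every maximizer has $|u|\ge c$;*

*(iii) as $\tau\to\infty$, we have $|u|^2\to1-\theta$ uniformly over the maximizers.*

*Proof.* Let $\mathbf B$ and $h$ refer to $\tau=1$, with $h$ defined on all of $R^q$. The function (2) becomes
$$\Psi_\tau(u)=\Gamma(\tau u)(1-|u|^2)^\theta,\qquad \Gamma(x)=(1+x'\mathbf Bx)^{1-\theta}h^2(x).$$

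The modes of $f_x$ lie between the extreme values of $x'M_l$, so they are $O(|x|)$. Expanding the exponentials gives $h(x)=1-x'\mathbf Bx/2+O(|x|^4)$. Hence
$$\Gamma(x)=1-\theta\,x'\mathbf Bx+O(|x|^4).$$
Since $\mathbf B$ is positive definite on $\Omega$, there is $x_0>0$ such that $\Gamma(x)<1$ for $0<|x|\le x_0$.

Let $\tau_c$ be the infimum of those $\tau$ for which $\Psi_\tau(u)\ge1$ for some $u\ne0$. Then $\tau_c\ge x_0$. It is finite because $h\ge\max a_l$, so that $\Gamma(x)\to\infty$ as $|x|\to\infty$. This proves (i).

For $x\ne0$, the quantity $\Gamma(x)(1-|x|^2/\tau^2)^\theta$ is strictly increasing in $\tau\ge|x|$. Thus, for $\tau>\tau_c$, the maximum exceeds 1 and every maximizer has $|u|>x_0/\tau$. This proves (ii) on bounded ranges of $\tau$. For large $\tau$, (ii) follows from (iii).

To prove (iii), let $a(u)$ be the largest total weight of components whose means have the same projection $u'M_l$. Put
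$$\Psi_\infty(u)=(u'\mathbf Bu)^{1-\theta}(1-|u|^2)^\theta a^2(u).$$
Since $h(\tau u)\ge a(u)$, we have $\tau^{-2(1-\theta)}\Psi_\tau\ge\Psi_\infty$. On the other hand, if $u_\tau\to u$, then
$$\limsup\ \tau^{-2(1-\theta)}\Psi_\tau(u_\tau)\le\Psi_\infty(u).$$
For $u=0$ this follows from $h\le1$. For $u\ne0$ it holds because means with different projections on $u$ move infinitely far apart.

Every limit point of the maximizers therefore maximizes $\Psi_\infty$. Along each ray, $\Psi_\infty$ is a positive multiple of $|u|^{2(1-\theta)}(1-|u|^2)^\theta$, whose unique maximum is at $|u|^2=1-\theta$. ∎

When $q=1$, the number $|u|^2$ is the ratio of between-component to within-component variance along $U$, divided by its maximal value. So in case (b), for widely separated clusters, the selected projection retains a fraction close to $1-p/2r$ of the optimal Fisher ratio.

**Example.** Take two clusters of equal weight at Mahalanobis distance 10, with $\beta=2$ and $r\sim\sqrt n$. Put $t=10|u|$. Both cases below have $\theta<1/2$, so they also apply to Yenyukov's estimate with its truncated gaps.

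First let $p\sim0.6\sqrt n$, so that $\theta=0.3<1/3$. The theoretical index is proportional to

$$
(1+t^2/4)(1+3e^{-t^2/3}). \tag{18}
$$

This is at most 20 for $t\le4$, increases for $t\ge4$, and exceeds 26 at $t=10$. Hence $|\hat u|\to1$ in probability, and the discriminant direction is recovered.

Now let $p\sim0.8\sqrt n$, so that $\theta=0.4$. The function $h$ is nonincreasing in $t$. It equals $e^{-t^2/8}$ for $t\le2$ and is less than $0.51$ for $t\ge4$. This gives the following bounds.

| Range | Upper bound for $\Psi$ |
|---|---|
| $0<t\le2$ | $(1+t^2/4)^{0.6}e^{-t^2/4}<1$ |
| $2\le t\le4$ | $5^{0.6}/e<0.97$ |
| $4\le t\le10$ | $0.51^2\max_{0\le x\le1}(1+25x)^{0.6}(1-x)^{0.4}<0.96$ |

Since $\Psi(0)=1$, we obtain $|\hat u|\to0$ in probability. Raising the dimension by one third turns consistent recovery into asymptotic orthogonality.

*Remark.* Theorem 2(a) refers to the maximizers of the theoretical index rather than to $\Omega$, because Lemma 1 of Yenyukov (1988) needs a separation condition. Near zero, (18) equals $4-t^4/12+O(t^6)$. For two sufficiently close clusters of equal weight, the theoretical maximizers are therefore themselves orthogonal to $\Omega$.
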